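\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\DeclareMathOperator*{\avg}{avg}
\begin{document}

\title{Localization Transition of Power-Law L\'evy Band Matrices in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the mobility edge equation of L\'evy matrices governs an Anderson transition on the infinite lattice $\Z^d$, in every dimension $d\ge1$. The operator has a Cauchy potential of any width $\kappa>0$ and independent symmetric $\mu$-stable hopping amplitudes, a bond of length $r$ being strong with probability proportional to $(W+r)^{-d-\sigma}$. Let $\mu<1$, $0<\sigma<\mu d/18$, and let $W$ be large but fixed. Then the spectrum is almost surely purely absolutely continuous in the mean-field delocalized region and pure point in the mean-field localized region, apart from windows around finitely many energies, which shrink as $W\to\infty$. These energies solve the equation of Tarquini, Biroli and Tarzia evaluated at $E+i\kappa$. Both phases occur when $\kappa$ is small, and the localization statement holds for every $\sigma>0$. For $1\le\mu<2$ and $0<\sigma<\mu d/18$, any bounded interval carries purely absolutely continuous spectrum once $W$ is large.
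\end{abstract}

\maketitle

A basic task of the theory of disordered quantum systems, going back to Anderson~\cite{anderson}, is to say at which energies the states are extended and at which they are localized. The boundary between the two, the mobility edge, generally lies where neither hopping nor disorder is a small perturbation. Quantitative predictions therefore rely mostly on models without short loops, for which the resolvent obeys a closed recursion~\cite{abou}.

L\'evy matrices (LMs), introduced by Cizeau and Bouchaud~\cite{CB}, stand out among these models. Tarquini, Biroli and Tarzia~\cite{TBT} reduced their localization criterion to an explicit equation, which has solutions only for tail index $\mu<1$. The rigorous theory now covers the density of states~\cite{BAG}, localized and delocalized regimes~\cite{BG}, and GOE statistics for $\mu>1$ or near zero energy~\cite{ALY}. Aggarwal, Bordenave and Lopatto~\cite{ABL} proved delocalization wherever the equation of Ref.~\cite{TBT} predicts it, and localization beyond its outermost solution. Mobility edges are also known on Bethe lattices and random regular graphs of large degree~\cite{AL,LL}. These results on mobility edges build on resonant delocalization~\cite{AW13}, and rest on the exact recursion of a tree.

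The physical systems that motivate LMs live in finite dimension. There loops are present on all scales, and they can destroy the extended phase altogether. Lattice models with broadly distributed hopping have been studied by numerical and nonrigorous analytical methods~\cite{cao,SLF}, and Ref.~\cite{cao} predicts a transition even for $d=1$. On the rigorous side, localization at strong disorder or extreme energies is classical~\cite{AM}. A recent preprint~\cite{openai} obtains an interval of absolutely continuous spectrum for the weakly disordered Anderson model in $d\ge3$. It does not reach the mobility edge; see Ref.~\cite{YY} for a discussion and for further results. For Gaussian power-law band matrices, delocalization is known in volumes polynomial in the band width~\cite{FYY}. Here we work in infinite volume, at fixed band width and at disorder of order one, and we locate the transition from both sides.

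Fix $d\ge1$, $0<\mu<2$, $\sigma>0$ and $\kappa>0$, and write $|x|$ for the sup norm. For $W\ge1$ let $p(0)=0$ and
\[
p(x)\propto(W+|x|)^{-d-\sigma}\quad(x\ne0),\qquad \textstyle\sum_xp(x)=1 .
\]
We study the operator on $\ell^2(\Z^d)$ with entries
\begin{equation}\label{eq:H}
H_{xy}=V_x\delta_{xy}+h_{xy},\qquad h_{xy}=p(x-y)^{1/\mu}\xi_{xy}.
\end{equation}
The $\xi_{xy}=\xi_{yx}$ are symmetric stable variables with L\'evy measure $\nu(\de a)=\frac\mu2|a|^{-1-\mu}\de a$. The $V_x$ have the Cauchy density $\kappa/[\pi(v^2+\kappa^2)]$, and all variables are independent. The hopping is that of Ref.~\cite{TBT} with $1/N$ replaced by $p(x-y)$. Almost surely $H$ is essentially self-adjoint on finitely supported vectors, and its spectrum is $\R$. We write $G(z)=(H-z)^{-1}$.

Set $\alpha=\mu/2$. For $\Im z>0$ let $q(z)$ be the unique fixed point, in the sector $|\arg q|\le\pi\alpha/2$, of the map~\cite{BAG}
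\[
\Phi_z(q)=\frac1{\Gamma(\alpha)}\int_0^\infty k^{\alpha-1}e^{ikz-\Gamma(1-\alpha)qk^\alpha}\de k ,
\]
and let
\[
\ell(z)=\frac1\pi\int_0^\infty k^{\mu-1}e^{ikz-\Gamma(1-\alpha)q(z)k^\alpha}\de k .
\]
For $\mu<1$ define $\lambda(E)$ as the larger root of
\begin{equation}\label{eq:lambda}
\lambda^2-2s_\mu K_\mu\,\Re\ell\;\lambda+K_\mu^2(s_\mu^2-1)|\ell|^2=0,
\end{equation}
where $\ell=\ell(E+i\kappa)$, $s_\mu=\sin(\pi\mu/2)$ and $K_\mu=\alpha\Gamma(\frac12-\alpha)^2$. The condition $\lambda=1$ is Eq.~(2) of Ref.~\cite{TBT}, with the energy shifted by $i\kappa$ as in the Lloyd model~\cite{lloyd}.

\begin{theorem}[Extended states]\label{th:ac}
Let $0<\mu<2$ and $0<\sigma<\mu d/18$. Let $I\subset\R$ be compact, and if $\mu<1$ assume $\lambda>1$ on $I$. There are $c>0$ and $W_0$ such that, for $W\ge W_0$,
\begin{equation}\label{eq:order}
\E\min\{1,\Im G_{00}(E+i\eta)\}\ge c
\end{equation}
for all $E\in I$ and $0<\eta\le1$. For such $W$, almost surely, $\Im G_{00}(E+i0)>0$ for almost every $E\in I$, and $H$ has no singular spectrum in $I$.
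\end{theorem}

\begin{theorem}[Localized states]\label{th:pp}
Let $0<\mu<1$ and $\sigma>0$. Let $J\subset\R$ be closed, possibly unbounded, with $\lambda<1$ on $J$. There are $s\in(\mu,1)$ and $W_0$ such that, for $W\ge W_0$,
\begin{equation}\label{eq:SW}
\sup_{E\in J,\ \epsilon>0}\E\|G(E+i\epsilon)\delta_0\|^s<\infty .
\end{equation}
For such $W$, almost surely, $H$ is pure point in $J$.
\end{theorem}

For $\mu<1$ the set $\{\lambda=1\}$ is finite, $\lambda(E)\to0$ as $|E|\to\infty$, and $\lambda(0)>1$ if $\kappa$ is small (Lemma~\ref{lem:T}). Hence, for $\mu<1$, $\sigma<\mu d/18$, small $\kappa$ and large $W$, \emph{the operator~\eqref{eq:H} has both phases, and the sign of $\lambda-1$ decides its spectral type outside windows that shrink to the solutions of $\lambda=1$ as $W\to\infty$}. This includes $d=1$ and $d=2$. The typical amplitude decays as $|x|^{-(d+\sigma)/\mu}$, an arbitrarily high power when $\mu$ is small. For $d>36/\mu$ one may take $\sigma>2$, so that the length of a strong bond has finite variance.

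We now outline the proofs, which are given in full in the supplementary material. For Theorem~\ref{th:ac} we regard the exterior of a cube as a bath. Call the cube \emph{open} if the imaginary part of the self-energy produced by the exterior exceeds a small negative power of its volume. In an open cube slightly larger than $W$ the cavity equations hold approximately. Their real solution is unstable when $\lambda>1$, and this forbids small values of the order parameter~\eqref{eq:order}.

Next, suppose that an open cube has a non-negligible order parameter. Each site of a much smaller subcube is coupled to many distant sites of the cube. One coupling per site can be selected so that these act as nearly orthogonal decay channels, and the subcube is then open too. This step uses positivity alone, so no cancellation between loop corrections is needed. An artificial absorption, removed gradually at each scale, turns the two implications into an induction.

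For Theorem~\ref{th:pp} we compare $G(E+i0)$ with the resolvent at a fixed small distance $\eta$ from the real axis. We expand the latter over self-avoiding paths, the lattice counterpart of the directed polymers of Ref.~\cite{TBT}. A harmonic weight function shows that a typical step costs a factor close to $\lambda$, even though the self-energies are complex. The main difficulty is that the weight of a path is correlated with $G(E+i0)$. We show that removing this correlation costs only a power of the length of the path.

In conclusion, under the stated conditions the mean-field phase diagram of LMs survives in finite dimension, and it becomes exact for large band width. Several questions are left open. The restriction $\sigma<\mu d/18$ comes from the method, and we expect extended states whenever the random walk with step law $p$ is transient. We need $\kappa>0$, although it may be arbitrarily small. We do not treat level statistics, and we do not determine the spectral type inside the shrinking windows. It would be interesting to know how the large crossover scale found in Ref.~\cite{TBT} is reflected in the width of these windows.

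\onecolumngrid
\newpage
\begin{center}\Large\textbf{Supplementary material}\end{center}

Constants $c,C$ may depend on $d,\sigma,\mu,\kappa$, on the set of energies and on fixed exponents. They do not depend on $W$ or on the spectral parameter unless this is indicated. We write $\bar p=\max p\le CW^{-d}$, $h_x=(h_{xy})_y$, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing. The resolvent with the sites of $U$ deleted is $G^{(U)}$, extended by zero.

\section{Links and resolvent estimates}

We realize $h_{xy}$ as the sum of the strengths $a$ of a Poisson process of \emph{links} $(xy,a)$ with intensity $p(x-y)\nu(\de a)$. For $\mu\ge1$ the sum is a symmetric limit. The variables \emph{touching} $U$ are the potentials in $U$ and the links with an endpoint in $U$. We use the Mecke formula~\cite{LP}: the expectation of a sum over distinct links is the integral, against the intensity, of the expectation computed after adding those links to the configuration.

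The following facts are standard~\cite{AM,AWbook}. They also hold when $\Im z$ is replaced by a positive site-dependent absorption.

(R1) For finite $U\ni u$,
\[
(G_{UU})^{-1}=H_U-z-h_{UU^c}G^{(U)}h_{U^cU},\qquad
G\delta_u=\sum_{v\in U}G_{vu}\big(\delta_v-G^{(U)}h_v\big).
\]

(R2) Let $K=(M-iM')^{-1}$, with $M$ self-adjoint and $M'\ge\eta$ bounded. Then $\Im K=K^*M'K$, so $\|K\|\le1/\eta$ and $\|K\delta_y\|^2\le\Im K_{yy}/\eta$. If two such matrices differ by rank $r$, then $\sum_y|K_{yy}-K'_{yy}|\le2r/\eta$. Deleting a site is a change of rank one. Changing the variables touching a site is a change of rank at most two.

(R3) Let $0<s<1$. If $V_x,V_y$ are independent with densities bounded by $D$, the average of $|G_{xy}|^s$ over them is at most $C_sD^s$, whatever the other variables are. The case $x=y$ is included.

(R4) For a Cauchy variable $V$ of width $\kappa$, $0<r<1$ and $\Im w\ge0$, one has $\E[i(V-w)]^{-r}=(\kappa-iw)^{-r}$. Consequently $\E|V-w|^{-r}\asymp|w+i\kappa|^{-r}$. Moreover $\E|(V-w')/(V-w)|^r\asymp[(1+|w'|)/(1+|w|)]^r$, uniformly in $w,w'\in\mathbb C$.

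\emph{Self-adjointness.} The rows of $H$ are almost surely in $\ell^2$. Let $\Pi$ be the projection onto $\ker(H^*-i)$. For a cube $\Lambda$ we have $1_\Lambda\Pi=-(H_\Lambda-i)^{-1}h_{\Lambda\Lambda^c}\Pi$. Bound the contribution of the rows of $h_{\Lambda\Lambda^c}$ of norm larger than one by its rank, and that of the others by its Hilbert--Schmidt norm. This gives $\operatorname{Tr}1_\Lambda\Pi\le\sum_{x\in\Lambda}\min(1,\sum_{y\notin\Lambda}h_{xy}^2)$, whose expectation is $o(|\Lambda|)$. By stationarity $\Pi=0$. As $H$ is real, it is essentially self-adjoint. In particular, finite-volume resolvents converge strongly to $G$. For any $E$ and $\epsilon>0$, the event $\|(H-E)\delta_0\|<\epsilon$ has positive probability, so by ergodicity the spectrum is $\R$.

For a finite measure $\omega$ on $[0,\pi]$, let $S_\omega$ be the sum of the points $re^{i\vartheta}$ of a Poisson process with intensity $\alpha r^{-1-\alpha}\de r\,\omega(\de\vartheta)$. Its law is continuous in $\omega$, and $\E\min(1,|S_\omega|)\le C\omega([0,\pi])$. For $k>0$,
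\[
\E e^{ikS_\omega}=e^{-\Gamma(1-\alpha)q_\omega k^\alpha},\qquad q_\omega=\int e^{i\alpha(\vartheta-\pi/2)}\omega(\de\vartheta).
\]
By (R4), if $g=(V-w-S_\omega)^{-1}$ with $\Im w\ge0$, then for $0<r<1$
\begin{equation}\label{eq:moment}
\E(-ig)^r=\frac1{\Gamma(r)}\int_0^\infty k^{r-1}e^{ik(w+i\kappa)-\Gamma(1-\alpha)q_\omega k^\alpha}\de k .
\end{equation}
Every $q$ with $|\arg q|\le\pi\alpha/2$ equals $q_\omega$ for exactly one $\omega$ carried by $\{0,\pi\}$. We call the corresponding real variable $S(q)$.

\begin{lemma}\label{lem:cavity}
Let $K$ be a deterministic bounded symmetric matrix with $\Im K_{ww}\ge0$. Then $\langle h_x,Kh_x\rangle=S+Q$, where $S$ has the law of $S_\omega$ with $\omega=\sum_wp(x-w)|K_{ww}|^\alpha\delta_{\arg K_{ww}}$, and
\[
\E\min(1,|Q|)\le Cv^{\mu/4},\qquad v=\sum_{w,w'}p(x-w)p(x-w')|K_{ww'}|^2\le\bar p\|K\|^2 .
\]
\end{lemma}
\begin{proof}
Take $S=\sum_{(xw,a)}a^2K_{ww}$, so that $Q$ is the sum over pairs of distinct links. With probability at least $1-M^{-\mu}$, no link at $x$ has $|a|>M$. By sign symmetry, the sum over pairs of the other links has second moment at most $CM^{4-2\mu}v$. Choose $M=v^{-1/4}$.
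\end{proof}

\section{The mean-field phase diagram}

\subsection{The equation for the stable parameters}

Let $\mathcal D=\{q:|\arg q|<\pi\alpha/2,\ 0<|q|<2\kappa^{-\alpha}\}$. For $\Im z\ge\kappa$ we have $\Phi_z(q)=\E[-i(z+S(q))]^{-\alpha}\in\mathcal D$ on the whole closed sector, and $\Phi_z(q)$ is uniformly Lipschitz in $(z,q)$.

\begin{lemma}\label{lem:fixed}
The fixed point $q(z)$ exists, is unique, and is holomorphic in $z$. Let $\mathcal P$ be a Markov kernel and $F$ a function with values in $\overline{\mathcal D}$. Then $(\Phi_z\circ\mathcal P)^nF\to q(z)$ in sup norm, uniformly in $\mathcal P$, $F$ and $\Im z\ge\kappa$.
\end{lemma}
\begin{proof}
For $z$ in a compact set, $\Phi_z(\overline{\mathcal D})$ stays in a compact subset of $\mathcal D$. So $\Phi_z$ is a uniformly strict contraction of the hyperbolic metric of $\mathcal D$. Hyperbolic balls in a convex domain are convex, so $\mathcal P$ does not increase the largest hyperbolic distance from the fixed point. For large $|z|$, the Riemann--Lebesgue lemma gives $|\Phi_z'|\le1/2$ on $\overline{\mathcal D}$, and we use the Euclidean metric instead. Holomorphy follows from the uniform convergence of the iterates, $\kappa>0$ being arbitrary.
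\end{proof}

\subsection{The transfer matrix}

The real variable $X=V-E-S(q(E+i\kappa))$ has a continuous positive density. Put $A_\pm=\E[|X|^{-\mu};\pm X>0]$. These numbers are infinite if $\mu\ge1$. For $\mu<s\le1$, let $s_\pm=(s\pm\mu)/2$, and define for signs $\varepsilon,\varepsilon'$
\[
T_s(\varepsilon,\varepsilon')=\int_0^\infty\alpha r^{s_--1}\,\E\big[|X-\varepsilon r|^{-s_+};\ \varepsilon'(X-\varepsilon r)>0\big]\de r .
\]
This is a real-space form of the rank-two reduction of Refs.~\cite{TBT,ABL}. Rescaling $r$ by $|X|$ gives, with $B$ the beta function,
\begin{equation}\label{eq:T}
T_s(\pm,\pm)=\alpha B(s_-,1-s_+)A_\pm,\qquad
T_s(\pm,\mp)=\alpha B(\mu,1-s_+)A_\pm+\alpha B(s_-,\mu)A_\mp .
\end{equation}

\begin{lemma}\label{lem:T}
Let $\mu<1$. The matrix $T_1$ is symmetric, with largest eigenvalue $\lambda(E)$. The function $\lambda$ is real analytic and tends to $0$ at infinity, so $\{\lambda=1\}$ is finite. If $\kappa$ is small, then $\lambda(0)>1$.
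\end{lemma}
\begin{proof}
By the reflection formula and Eq.~\eqref{eq:moment},
\[
T_1=\frac{K_\mu\Gamma(\mu)\cos\pi\alpha}{\pi}
\begin{pmatrix}2s_\mu A_+&A_++A_-\\A_++A_-&2s_\mu A_-\end{pmatrix},\qquad
\ell=\frac{\Gamma(\mu)}\pi\big(A_+e^{-i\pi\alpha}+A_-e^{i\pi\alpha}\big).
\]
Thus Eq.~\eqref{eq:lambda} is the characteristic equation of $T_1$. The largest eigenvalue is simple, hence analytic, and $\ell\to0$ by the Riemann--Lebesgue lemma.

For $q>0$, $\Phi_{i\kappa}(q)$ is decreasing in $q$, and it increases to $[\Gamma(1+\alpha)\Gamma(1-\alpha)q]^{-1}$ as $\kappa\downarrow0$. Hence $q(i\kappa)^{-2}\to\Gamma(1+\alpha)\Gamma(1-\alpha)$, and
\[
\lambda(0)\to(1+s_\mu)\frac{\Gamma(\frac12-\alpha)^2\Gamma(1+\alpha)}{\pi\Gamma(1-\alpha)}\ge(1+s_\mu)\Gamma(1-\alpha)\Gamma(1+\alpha)>1,
\]
by log-convexity of $\Gamma$.
\end{proof}

\subsection{Instability of the real solution}

Let $\varphi(u)\propto(1+|u|)^{-d-\sigma}$ be a probability density on $\R^d$, and let $f(g)=\min(1,\Im g)$. A \emph{solution} at $(E,t)$, with $t\ge0$, is a weakly continuous family $(\omega_u)_{u\in\R^d}$ of finite measures on $[0,\pi]$ such that, for all continuous $\phi$,
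\begin{equation}\label{eq:RDE}
\omega_u(\phi)=\int\varphi(u-v)\,\E\big[|g_v|^\alpha\phi(\arg g_v)\big]\de v,\qquad g_v=(V-E-it-S_{\omega_v})^{-1}.
\end{equation}
This is a space-dependent version of the fixed point equation of Ref.~\cite{BG}. The order parameter of a solution is $m=\int\varphi(v)\E f(g_v)\de v$. It is positive if $t>0$.

\begin{lemma}\label{lem:gap}
Let $I$ be as in Theorem~\ref{th:ac}. There is $m_0\in(0,1)$ such that no solution with $E\in I$ and $t\in[0,4]$ has $0<m\le2m_0$.
\end{lemma}
\begin{proof}
Suppose that there is a sequence of solutions with $0<m\to0$ and $E\to E_*\in I$. Below, $X$ and $A_\pm$ refer to $E_*$.

\emph{Step 1: convergence to the real solution.} By (R4), $\E|g_v|^s\le C_s$ for every $s<1$. So the masses of the $\omega_u$ are bounded and the variables $1/g_v$ are tight. Since $\Im g_v\ge t|g_v|^2$, we get $t\to0$. Since $\varphi(u-v)\le(1+|u|)^{d+\sigma}\varphi(v)$, we also get
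\[
\omega_u(\sin^\alpha)=\int\varphi(u-v)\E(\Im g_v)^\alpha\de v\to0,
\]
locally uniformly in $u$. By Eq.~\eqref{eq:moment}, the function $v\mapsto\E(-ig_v)^\alpha$ is fixed by $\Phi_{E+i(t+\kappa)}\circ(\varphi\,*)$. Lemma~\ref{lem:fixed} then gives $q_{\omega_u}=q(E+it+i\kappa)$ for all $u$. These two facts identify the weak limit of $\omega_u$. It follows that $1/g_v\to X$ in law, locally uniformly in $v$.

\emph{Step 2: the linearized map.} For $\phi\ge0$, put $F(g)=|g|^\alpha\phi(\arg g)$ and
\[
\mathcal L\phi(\vartheta)=\int_0^\infty\alpha r^{-1-\alpha}\,\E F\big((X-re^{i\vartheta})^{-1}\big)\de r,\qquad0<\vartheta<\pi .
\]
Write $X-re^{i\vartheta}=r'e^{-i\vartheta'}$. Then $r=X\sin\vartheta'/\sin(\vartheta+\vartheta')$ and $r'=X\sin\vartheta/\sin(\vartheta+\vartheta')$. Changing variables from $r$ to $\vartheta'$ gives
\[
\frac{\mathcal L\phi(\vartheta)}{\sin\vartheta}=\int_0^\pi k(\vartheta,\vartheta')\frac{\phi(\vartheta')}{\sin\vartheta'}\de\vartheta',\qquad
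k(\vartheta,\vartheta')=\alpha A_\pm\frac{|\sin(\vartheta+\vartheta')|^{\mu-1}}{(\sin\vartheta\sin\vartheta')^\alpha},
\]
where $\pm$ is the sign of $\sin(\vartheta+\vartheta')$. The kernel $k$ is symmetric. If $\mu\ge1$, it is infinite almost everywhere.

If $\mu<1$, let $(\psi_+,\psi_-)$ be the Perron vector of $T_1$. Consider the function equal to $\psi_+\vartheta^{-1/2}$ for $\vartheta\in[\epsilon^2,\epsilon]$, to $\psi_-(\pi-\vartheta)^{-1/2}$ for $\pi-\vartheta\in[\epsilon^2,\epsilon]$, and to zero elsewhere. Near each corner of $[0,\pi]^2$, the kernel is asymptotically homogeneous of degree $-1$. With $\beta=\frac12-\alpha$, the corners $(0,0)$ and $(0,\pi)$ produce the integrals
\[
\alpha A_+\int_0^\infty r^{\beta-1}(1+r)^{\mu-1}\de r=T_1(+,+),\qquad
\alpha\int_0^\infty A_{\operatorname{sgn}(r-1)}r^{\beta-1}|r-1|^{\mu-1}\de r=T_1(+,-),
\]
and the other two corners give the other two entries. So the Rayleigh quotient tends to $\lambda(E_*)>1$ as $\epsilon\to0$.

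In both cases there are $M<\infty$, $\delta>0$ and a compact interval $\Theta\subset(0,\pi)$ such that the continuous positive kernel $\min(k,M)$ has an eigenvalue larger than $1+2\delta$ on $L^2(\Theta)$. Its top eigenfunction is continuous and positive on $\Theta$. Cut it off continuously, close enough to the ends of $\Theta$, and multiply by $\sin\vartheta$. This gives a continuous $\phi\ge0$, supported in $\Theta$ and not identically zero, with $\mathcal L\phi>(1+\delta)\phi$ on all of $\Theta$. By monotone convergence and compactness, the strict inequality persists when $r$ is restricted to a large interval $[1/M',M']$.

\emph{Step 3: contradiction.} Let $\Omega=\{re^{i\vartheta}:1/M'\le r\le M',\ \vartheta\in\Theta\}$. Keep only the event that exactly one Poisson point of $S_{\omega_v}$ lies in $\Omega$. The Mecke formula gives
\[
\E F(g_v)\ge\int_\Omega\alpha r^{-1-\alpha}\,\E\big[F\big((g_v^{-1}-re^{i\vartheta})^{-1}\big);\ \text{no point in }\Omega\big]\de r\,\omega_v(\de\vartheta).
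\]
By Step 1, the expectation on the right tends to $\E F((X-re^{i\vartheta})^{-1})$, uniformly on $\Omega$ and locally uniformly in $v$. Hence, for any fixed cube $\mathcal B$, and far enough along the sequence,
\[
\omega_u(\phi)\ge(1+\delta)\int_{\mathcal B}\varphi(u-v)\,\omega_v(\phi)\,\de v .
\]
For large $\mathcal B$, convolution with $\varphi$ on $L^2(\mathcal B)$ has top eigenvalue larger than $1/(1+\delta)$. Pairing with its positive eigenfunction shows that $\omega_u(\phi)=0$ on $\mathcal B$.

On the other hand, $m>0$ implies that every $\omega_v$ charges $(0,\pi)$, so $\Im S_{\omega_v}>0$ almost surely. As $V$ has a positive density, $\arg g_v$ has full support. Therefore $\omega_u(\phi)>0$, a contradiction.
\end{proof}

\section{The delocalized phase}

\subsection{Open cubes}

Fix $\theta$ with $6\sigma/(\mu d)<\theta<1/3$, and set
\[
L_0=\lceil W^{1.1}\rceil,\quad L_k=L_{k-1}^3,\quad N_k=L_k^d,\quad\eta_k=N_k^{-\theta},\quad\epsilon_k=1/\log N_k,\quad\eta_{-1}=1 .
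\]
Rapidly growing scales of this kind are familiar from long-range percolation~\cite{NS}. We restrict $H$ to a \emph{top cube} $[0,L_{k_*})^d$, and partition it into nested cubes of sides $L_k$, said to be of level $k$. No constant will depend on $k_*$.

The \emph{internal} variables of a cube $\Lambda$ of level $k$ are its potentials and the links with both ends in $\Lambda$. We write $\E_\Lambda$ for the average over them. An \emph{environment} for $\Lambda$ consists of arbitrary values of all the other variables, and of a positive absorption $(t_x)$ on the top cube. On $\Lambda$ the absorption is required to be a constant $t\le1+2\sum_{j\ge k}\eta_j$. With $G=(H-E-i\operatorname{diag}(t_x))^{-1}$, (R1) gives
\[
G_{\Lambda\Lambda}=(H_\Lambda-E-\Sigma)^{-1},\qquad\Sigma=it+h_{\Lambda\Lambda^c}G^{(\Lambda)}h_{\Lambda^c\Lambda}.
\]
The matrix $\Sigma$ depends only on the environment. We call $\Lambda$ \emph{open} if $\Im\Sigma\ge\eta_k$.

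In an open cube, (R2) applies with $\eta=\eta_k$ to $G_{\Lambda\Lambda}$, also after deleting sites of $\Lambda$ or adding absorption in $\Lambda$. Assign each internal bond to one of its endpoints. The internal variables then form $N_k$ independent groups, each touching one site. For a $1$-Lipschitz $F$ and numbers $c_w$, the Efron--Stein inequality and (R2) give
\begin{equation}\label{eq:ES}
\operatorname{Var}_\Lambda\sum_{w\in\Lambda}c_wF(G_{ww})\le CN_k\eta_k^{-2}\max_w|c_w|^2 .
\end{equation}

We shall add to all sites of $\Lambda$ an extra absorption $\tau$, taken from the set
\[
\mathcal T_k=\{0\}\cup\{2^j\eta_k:\ j\ge0,\ 2^j\eta_k<2\eta_{k-1}\}.
\]
Its largest element is at least $\eta_{k-1}$. If $\Lambda$ is open and $x\in\Lambda$, then $\Im G_{xx}$ is a positive harmonic function of $\tau$ in $\Re\tau>-\eta_k$. By Harnack's inequality,
\begin{equation}\label{eq:harnack}
f(G_{xx})\text{ changes by a factor at most }2\text{ between consecutive elements of }\mathcal T_k .
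\end{equation}

For $x\in\Lambda$, the contribution to the self-energy of the bonds from $x$ that leave $\Lambda$ is
\[
e_x^\Lambda=\langle h_x,G^{(x)}h_x\rangle-\langle1_\Lambda h_x,G^{(x)}1_\Lambda h_x\rangle .
\]
We attach two numbers to the environment:
\[
\rho(\Lambda)=\avg_{x\in\Lambda}\E_\Lambda f(G_{xx}),\qquad
b(\Lambda)=\avg_{x\in\Lambda}b_x,\qquad b_x=\E_\Lambda\max_{\tau_0,\dots,\tau_k}\min(1,|e_x^\Lambda|).
\]
In the maximum, $\tau_j\in\mathcal T_j$ is added on the cube of level $j$ that contains $x$.

\begin{proposition}\label{prop:ind}
Let $c_0=m_0$ and $c_k=c_{k-1}-3\epsilon_k$. There is $C_0$ such that, for large $W$, all $E\in I$, all $k$, and every environment in which a cube $\Lambda$ of level $k$ is open,
\[
\rho(\Lambda)\ge c_k-C_0b(\Lambda).
\]
\end{proposition}

\subsection{The first scale}

We prove the case $k=0$. Let $m_x=\sum_{y\in\Lambda}p(x-y)\E_\Lambda f(G_{yy})$. Call $x$ $M$-\emph{good} if its distance to $\Z^d\setminus\Lambda$ exceeds $MW$ and $W^{-d}\sum_{|y-x|\le MW}b_y\le1/M$.

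\emph{Claim.} There is $M$ such that, for large $W$, every $M$-good site of an open cube satisfies $m_x\notin[m_0,2m_0]$ for each $\tau\in\mathcal T_0$, and $m_x>2m_0$ for the largest $\tau$.

Suppose not, and take counterexamples with $M,W\to\infty$. Include $\tau$ in $t$, so that $t\le4$, and assume that $E$ and $t$ converge. For $u\in\R^d$, let $y=x+\lfloor Wu\rfloor$ and
\[
\hat\omega_u=\sum_{w\in\Lambda}p(y-w)|G_{ww}|^\alpha\delta_{\arg G_{ww}} .
\]
By (R3) and the regularity of $p$, the measures $\E_\Lambda\hat\omega_u$ are bounded and asymptotically equicontinuous in $u$. Along a subsequence they converge to a continuous family $\omega_u$.

We have $N_0\eta_0^{-2}\bar p^2\to0$ and $\eta_0^{-2}\bar p\to0$. Fix $s\in(\alpha,1)$. A function $|g|^\alpha\phi(\arg g)$ can be approximated by bounded Lipschitz functions up to $\epsilon(1+|g|^s)$. So Eq.~\eqref{eq:ES} and (R3) show that $\hat\omega_u\to\omega_u$ in probability. By (R2), the same holds with $G^{(y)}$ in place of $G$.

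Under $\E_\Lambda$, the three objects $V_y$, $1_\Lambda h_y$ and $G^{(y)}$ are independent. Lemma~\ref{lem:cavity} therefore gives $\langle1_\Lambda h_y,G^{(y)}1_\Lambda h_y\rangle\to S_{\omega_u}$ in law. Since $x$ is good, along a further subsequence $e_y^\Lambda\to0$ in probability for almost every $u$. For these $u$, (R1) shows that $G_{yy}$ converges in law to the variable $g_u$ of Eq.~\eqref{eq:RDE}. By (R3) we may pass to the limit in the definitions of $\E_\Lambda\hat\omega_u$ and $m_x$.

Thus $(\omega_u)$ is a solution with order parameter $m=\lim m_x$. Either $m\in[m_0,2m_0]$, or $t\ge1$ and $0<m\le2m_0$. Both contradict Lemma~\ref{lem:gap}, and the claim is proved.

Descend through $\mathcal T_0$ from its largest element. By the claim and~\eqref{eq:harnack}, $m_x>2m_0$ at $\tau=0$ for every good $x$. By Markov's inequality, the fraction of sites that are not good is at most $Cb(\Lambda)+o(1)$. Since $\rho(\Lambda)\ge\avg_xm_x$, the case $k=0$ follows.

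\subsection{From one scale to the next}

Let $\Lambda$ be an open cube of level $k\ge1$, and let $\Lambda'$ denote its subcubes of level $k-1$. Write $N=N_k$, $n=N_{k-1}=N^{1/3}$ and $\epsilon=\epsilon_k$. The internal variables of $\Lambda$ induce a random environment for each $\Lambda'$. In the next two lemmas $W$ is large, and no upper bound on the absorption is used.

\begin{lemma}\label{lem:open}
If $\rho(\Lambda)\ge\epsilon$, each $\Lambda'$ is open with probability at least $1-N^{-c}$.
\end{lemma}
\begin{proof}
Let $K=G^{(\Lambda')}$ and $\mathcal G=\{y\in\Lambda\setminus\Lambda':\Im K_{yy}\ge\epsilon/6\}$. By Eq.~\eqref{eq:ES}, $\sum_{y\in\Lambda}f(G_{yy})\ge N\epsilon/2$ with probability at least $1-N^{-c}$. Deleting $\Lambda'$ changes this sum by at most $2n/\eta_k=o(N\epsilon)$. So $|\mathcal G|\ge N\epsilon/6$ with the same probability. We condition on such a $K$. The links between $\Lambda'$ and $\Lambda\setminus\Lambda'$ are independent of $K$.

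The matrix $\Im K$ is real and nonnegative, so it is the Gram matrix of real vectors $\mathbf u_y$. Here $y$ runs over the top cube minus $\Lambda'$. For the self-energy $\Sigma'$ of $\Lambda'$, the matrix $\Im\Sigma'$ dominates the Gram matrix of the vectors $\mathbf v_x=\sum_yh_{xy}\mathbf u_y$, $x\in\Lambda'$. As $\Lambda$ is open, the unit vectors $\mathbf e_y=\mathbf u_y/\|\mathbf u_y\|$ satisfy
\begin{equation}\label{eq:frame}
\Big\|\sum_{y\in\mathcal G}\mathbf e_y\mathbf e_y^T\Big\|\le\frac6{\epsilon\eta_k}.
\end{equation}

Let $p_*\ge cN^{-1-\sigma/d}$ be the minimum of $p$ over bonds of $\Lambda$, and let $a_*^2=12\eta_{k-1}/\epsilon$. Retain each link $(xy,a)$ with $x\in\Lambda'$, $y\in\mathcal G$ and $|a|\ge a_*$, independently with probability $p_*/p(x-y)$. The number of links retained at $x$ is Poisson, with mean
\[
|\mathcal G|p_*a_*^{-\mu}\ge N^{\theta\mu/6-\sigma/d-o(1)}\ge N^c .
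\]
So every $x$ retains a link, except with probability at most $ne^{-N^c}$. Let $(xy_x,a_x)$ be the strongest link retained at $x$. The retained links have a product intensity. Hence, given the $a_x$ and all the other links, the endpoints $y_x$ are independent and uniform in $\mathcal G$.

Under this conditioning, the projection $\Pi$ onto the span of the vectors $\mathbf v_x-a_x\mathbf u_{y_x}$ is fixed, and its rank is at most $n$. By Eq.~\eqref{eq:frame}, both sums
\[
\sum_x\|\Pi\mathbf e_{y_x}\|^2\qquad\text{and}\qquad\sum_{x\ne x'}\langle\mathbf e_{y_x},\mathbf e_{y_{x'}}\rangle^2
\]
have mean at most $6n^2/(\epsilon\eta_k|\mathcal G|)\le N^{\theta-1/3+o(1)}$. This is a random selection of the type used for restricted invertibility~\cite{BT}. When both sums are below $1/16$, the vectors $(1-\Pi)\mathbf e_{y_x}$ have Gram matrix at least $1/2$. Then, for real $c_x$,
\[
\Big\|\sum_xc_x\mathbf v_x\Big\|^2\ge\Big\|\sum_xc_xa_x(1-\Pi)\mathbf u_{y_x}\Big\|^2\ge\frac{a_*^2\epsilon}{12}\sum_xc_x^2=\eta_{k-1}\sum_xc_x^2 .\qedhere
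\]
\end{proof}

\begin{lemma}\label{lem:drift}
After adding any $\tau\in\mathcal T_k$ on $\Lambda$, one has $\E_\Lambda\avg_{\Lambda'}b(\Lambda')\le b(\Lambda)+N^{-c}$, where $b(\Lambda)$ refers to the original environment.
\end{lemma}
\begin{proof}
The number of choices of $(\tau_0,\dots,\tau_{k-1})$ is at most $(C\log N)^k=N^{o(1)}$. Fix a small $\delta>0$. The sites of $\Lambda'$ within distance $L_{k-1}^{1-\delta}$ of its complement form a fraction at most $N^{-c}$. So it suffices to prove that $\E_\Lambda\min(1,|e_x^{\Lambda'}-e_x^\Lambda|)\le N^{-c}$, for each choice of the $\tau_j$ and each of the other sites $x$.

Since $W\le L_{k-1}^{1/1.1}$, such a site satisfies
\[
\sum_{w\notin\Lambda'}p(x-w)\le N^{-c},\qquad\max_{w\notin\Lambda'}p(x-w)\le Cn^{-1+\delta}.
\]
We have $e_x^{\Lambda'}-e_x^\Lambda=\langle h_x,Kh_x\rangle$, where $K$ is $G^{(x)}_{\Lambda\Lambda}$ with its $\Lambda'\times\Lambda'$ block set to zero. Apply Lemma~\ref{lem:cavity} conditionally on $K$. By (R3), the expected mass of $\omega$ is at most $CN^{-c}$. By (R2) and (R3),
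\[
\E_\Lambda v\le Cn^{-1+\delta}\eta_k^{-1}\max_{w\in\Lambda}\E_\Lambda|G^{(x)}_{ww}|\le Cn^{-1+\delta}\eta_k^{-1-\delta}=Cn^{-1+\delta+3\theta(1+\delta)} .
\]
As $3\theta<1$, the exponent is negative for small $\delta$.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop:ind}]
Assume the statement at level $k-1$. Let $\rho_\tau$ be the value of $\rho(\Lambda)$ after adding $\tau\in\mathcal T_k$, and let $r=c_{k-1}-C_0b(\Lambda)-\epsilon$. If $r<2\epsilon$, then $c_k-C_0b(\Lambda)<0$ and there is nothing to prove. Assume $r\ge2\epsilon$.

If $\tau\ge\eta_{k-1}$, every $\Lambda'$ is open. If $\rho_\tau\ge\epsilon$, each $\Lambda'$ is open with probability at least $1-N^{-c}$, by Lemma~\ref{lem:open}. In either case, the induction hypothesis and Lemma~\ref{lem:drift} give
\[
\rho_\tau=\E_\Lambda\avg_{\Lambda'}\rho(\Lambda')\ge c_{k-1}-N^{-c}-C_0\big(b(\Lambda)+N^{-c}\big)\ge r .
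\]
In particular $\rho_\tau\ge r$ for the largest $\tau$. If $\rho_\tau\ge r$, then at the next smaller element $\tau'$ we have $\rho_{\tau'}\ge r/2\ge\epsilon$ by~\eqref{eq:harnack}, and hence $\rho_{\tau'}\ge r$. Descending to $\tau=0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ac}}

Give the top cube a constant absorption $\eta\in(0,1]$. It is open as soon as $\eta_{k_*}\le\eta$, and it has $b=0$. For large $W$, $3\sum_k\epsilon_k\le m_0/2$, so $\rho\ge m_0/2$. Letting $k_*\to\infty$, stationarity and strong resolvent convergence give Eq.~\eqref{eq:order}. By bounded convergence, $\Im G_{00}(E+i0)>0$ with positive probability, for almost every $E\in I$.

Next comes a zero--one law in the spirit of Ref.~\cite{JL}. For $U=\{x,y\}$, write $G_{UU}=(H_U-z-\Sigma_U)^{-1}$. For almost every $E$, the limit $\Sigma=\Sigma_U(E+i0)$ is almost surely finite. It is independent of $(V_x,V_y,h_{xy})$, which has a joint density. So, almost surely, $H_U-E-\Sigma$ is invertible, and neither column of its inverse lies in $\ker\Im\Sigma$ unless $\Im\Sigma=0$. Since $\Im G_{UU}=G_{UU}^*(\Im\Sigma)G_{UU}$, the events $\{\Im G_{xx}(E+i0)>0\}$, $x\in\Z^d$, coincide up to null sets. By ergodicity they have probability one for almost every $E\in I$.

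Finally, write $G_{00}=(V_0-z-\Sigma_0)^{-1}$. The set $Z$ of $E\in I$ at which $\Sigma_0(E+i0)$ fails to exist as a finite nonreal number is almost surely Lebesgue-null. It does not depend on $V_0$, and it carries the singular part in $I$ of the spectral measure of $\delta_0$. The average of this measure over $V_0$ has density at most $1/(\pi\kappa)$. So $Z$ almost surely has spectral measure zero. The same holds for every $\delta_x$. \qed

\section{The localized phase}

Now $\mu<1$. By Lemma~\ref{lem:T} and Eq.~\eqref{eq:T}, we can fix $s\in(\mu,1)$ and $\lambda_0<1$ such that the supremum over $J$ of the spectral radius of $T_s$ is less than $\lambda_0$. The vector $\psi=(\lambda_0-T_s)^{-1}(1,1)^T$ satisfies $T_s\psi\le\lambda_0\psi$ and $1\le\psi_\pm\le C$. For $E\in J$ and $0<\epsilon\le\eta\le1$, set
\[
z=E+i\epsilon,\quad\zeta=z+i\eta,\quad G=G(z),\quad R=G(\zeta),\quad Y_u=\|G\delta_u\|^s,\quad\chi=\E Y_0\le\epsilon^{-s}.
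\]
We choose first $\eta$ small, then an integer $n$ large, and then $W$ large. The symbol $o(1)$ refers to $W\to\infty$, uniformly in $E$ and $\epsilon$. The use of fractional moments, of resampling, and of a comparison with a complex energy follows the ideas of Refs.~\cite{AM,ASFH,klopp}.

For a resolvent $K$ at $\zeta$, define
\[
q_x(K)=\sum_wp(x-w)(-iK_{ww})^\alpha,\qquad\Delta_x(K)=|q_x(K)-q(E+i\kappa)| .
\]
By (R2) and Jensen's inequality,
\begin{equation}\label{eq:rank}
\text{a change of rank }r\text{ in }K\text{ changes }q_x(K)\text{ by at most }C(r\bar p/\eta)^\alpha .
\end{equation}

\subsection{One step of the polymer}

On the closed upper half-plane, let
\[
\Psi(re^{i\vartheta})=r^{s_+}\,\frac{\psi_+\sin(s_+(\pi-\vartheta))+\psi_-\sin(s_+\vartheta)}{\sin(s_+\pi)} .
\]
Then $\Psi(g)$ is the real part of a bounded multiple of $(-ig)^{s_+}$, and $\Psi(g)\asymp|g|^{s_+}$.

\begin{lemma}\label{lem:step}
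Let $K$ be the resolvent at $\zeta$ of a fixed real self-adjoint operator, on a set of sites containing $y$ but not $x$. Put
\[
g(a)=\big(V_x-\zeta-\langle h_x+a\delta_y,K(h_x+a\delta_y)\rangle\big)^{-1},\qquad
\mathcal I=\int\nu(\de a)|a|^s\,\E_{V_x}\Psi(g(a)).
\]
(a) For every value of $h_x$, $\mathcal I\le C\Psi(K_{yy})|K_{yy}|^{-s}$.

(b) There are $\delta>0$ and $\lambda_1<1$ with the following property. If $\eta\le\delta$, $\Delta_x(K)\le\delta$ and $W\ge W_0(\eta)$, then $\E_{h_x}\mathcal I\le\lambda_1\Psi(K_{yy})|K_{yy}|^{-s}$.
\end{lemma}
\begin{proof}
Write $K_{yy}=|K_{yy}|e^{i\vartheta}$ and substitute $a=u|K_{yy}|^{-1/2}$. This extracts the factor $|K_{yy}|^{-s_-}=|K_{yy}|^{s_+-s}$. By (R4), $\E_{V_x}\Psi(g)=\Psi(-1/\Xi(u))$, where
\[
\Xi(u)=i\kappa+\zeta+\langle h_x,Kh_x\rangle+2u\xi+u^2e^{i\vartheta},\qquad\xi=\langle h_x,K\delta_y\rangle|K_{yy}|^{-1/2}.
\]
We have $\Im\Xi\ge\kappa$. If $r_1,r_2$ are the real parts of the roots of $\Xi$, it follows that $|\Xi(u)|^{-s_+}\le C\sum_i(1+|u-r_i|)^{-2s_+}$. By rearrangement, $\int|u|^{2s_--1}(1+|u-r|)^{-2s_+}\de u$ is at most its finite value at $r=0$. This proves (a). The same argument, applied to $\max(|u|,M)^{2s_--1}$, shows that the contribution of $|u|>M$ is uniformly small for large $M$.

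For (b), note that $\Psi(-1/\Xi)$ is bounded and Lipschitz on $\Im\Xi\ge\kappa$. By (R2), the real and imaginary parts of $\xi$ are stable variables of scale at most $C(\bar p/\eta)^{1/2}$. So on $|u|\le M$ we may drop $\xi$, and also the term $Q$ of Lemma~\ref{lem:cavity}, with error $o(1)$. By Eq.~\eqref{eq:moment}, the remaining average depends on the self-energy only through $q_x(K)$. Replacing $q_x(K)$ by $q(E+i\kappa)$, and $\zeta$ by $E$, costs at most $C_M\delta$. Thus $|K_{yy}|^{s_-}\E_{h_x}\mathcal I$ exceeds $\mathcal U(e^{i\vartheta})$ by an arbitrarily small amount, where
\[
\mathcal U(g)=\int\nu(\de u)|u|^s\,\E\Psi\big((X-u^2g)^{-1}\big).
\]
The function $\mathcal U$ is harmonic, continuous up to $\R\setminus\{0\}$, and homogeneous of degree $-s_-$. Also $\mathcal U(\pm1)=(T_s\psi)_\pm\le\lambda_0\psi_\pm$. Hence
\[
\mathcal U(e^{i\vartheta})\le\lambda_0\frac{\psi_+\sin(s_-(\pi-\vartheta))+\psi_-\sin(s_-\vartheta)}{\sin(s_-\pi)}\le\lambda_0\Psi(e^{i\vartheta}),
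\]
because $\sin(r\vartheta)/\sin(r\pi)$ is nondecreasing in $r\in(0,1)$. Take $\lambda_1=(1+\lambda_0)/2$.
\end{proof}

\subsection{Typical surroundings and deleted sites}

\begin{lemma}\label{lem:typ}
Let $\Lambda_x$ be the cube of radius $W^{1.1}$ around $x$. If $\eta$ is small and $W\ge W_0(\eta)$, then, conditionally on the variables not touching $\Lambda_x$, the probability that $\Delta_x(R)>\delta/8$ is at most $\exp(-W^{d/2})$.
\end{lemma}
\begin{proof}
Write $\E'$ for the conditional expectation. On $|g|\le1/\eta$, approximate $(-ig)^\alpha$ uniformly by Lipschitz functions. By (R2) and the bounded differences inequality, for every site $y$ and every $\delta'>0$,
\[
\mathbb P'\big(|q_y(R)-\E'q_y(R)|>\delta'\big)\le4\exp\big(-c(\delta',\eta)W^{0.9d}\big).
\]
Let $F(y)=\E'(-iR_{yy})^\alpha$ on $\Lambda_x$, and $F=0$ elsewhere. By (R4), $F$ takes values in $\overline{\mathcal D}$. Let $y$ be at distance at least $W^{1.05}$ from $\Lambda_x^c$. Then $\E'q_y(R)=p*F(y)+o(1)$, and by~\eqref{eq:rank} also $q_y(R^{(y)})=p*F(y)+o(1)$ in probability. Lemma~\ref{lem:cavity} and Eq.~\eqref{eq:moment} give
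\[
F(y)=\Phi_{E+i\kappa}\big(p*F(y)\big)+O(\eta)+o(1).
\]
A step of $p$ exceeds $W^{1.05}$ with probability $o(1)$. So, starting from $x$, this relation can be iterated any fixed number $n_0$ of times, with total error $C(n_0)\eta+o(1)$. Choose $n_0$ from Lemma~\ref{lem:fixed}, and then $\eta$. We obtain $|\E'q_x(R)-q(E+i\kappa)|\le\delta/16$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:del}
For finite nonempty $U$ and $v\notin U$, the variable $Y_v^{(U)}=\|G^{(U)}\delta_v\|^s$ satisfies $\E Y_v^{(U)}\le C|U|^{1+s/\mu}\chi$.
\end{lemma}
\begin{proof}
Let $\chi_U=\sup_v\E Y_v^{(U)}<\infty$. A prime will indicate that $V_v$ is replaced by $V_v-i$. Put $\phi=G'^{(U)}\delta_v$. By (R1) and (R4), $\E Y_v^{(U)}\le C\E\|\phi\|^s$.

Conversely, $\|G\delta_w\|^s$ is bounded and subharmonic in $V_v$ in the lower half-plane, and the Cauchy densities of widths $\kappa$ and $\kappa+1$ are comparable. Hence $\E\|G'\delta_w\|^s\le C\chi$ and $\E\|G'^{(U)}\delta_w\|^s\le C\chi_U$ for every $w$.

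We have $\phi=G'\delta_v+\sum_{u\in U}\langle h_u,\phi\rangle G'\delta_u$. Let $\Theta=\sum_{u\in U}\sum_wp(u-w)|\phi_w|^\mu$. Given $\phi$, the probability that $\max_u|\langle h_u,\phi\rangle|>r$ is at most $C\Theta r^{-\mu}$. On $\{\Theta\le M\}$ this is at most $1/2$ for $r=(2CM)^{1/\mu}$. So for $M\ge1$,
\begin{equation}\label{eq:del}
\E[\|\phi\|^s;\Theta\le M]\le CM^{s/\mu}|U|\chi .
\end{equation}

We claim that $\E\|\phi\|^s|\phi_w|^\mu\le C\chi_U$ for all $w$. For $w=v$ this follows from $|\phi_v|\le1$. For $w\ne v$, let $\hat G$ be $G'^{(U)}$ with $V_w$ replaced by an independent copy $\hat V_w$, conditioned on $|\hat V_w|\le\kappa$. Then
\[
\phi=\hat G\delta_v+(\hat V_w-V_w)\phi_w\hat G\delta_w,\qquad|\phi_w|^2\le|G'^{(U)}_{ww}|,
\]
the inequality coming from the identity in (R2). The operator $\hat G$ does not depend on $V_w$. Moreover $\E_{V_w}(1+|V_w|)^s|G'^{(U)}_{ww}|^r\le C$ for $r\in\{\alpha,s_+\}$. This proves the claim.

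It follows that $\E[\|\phi\|^s;\Theta>M]\le C|U|\chi_U/M$. Combine this with Eq.~\eqref{eq:del}, take the supremum over $v$, and let $M$ be a large multiple of $|U|$.
\end{proof}

\subsection{Decoupling a path from the resolvent}

Strong links have no moment of order $s$, so we never cut them. Given a finite set $U$ and a constant $D>9$, call a link \emph{large} if $|a|^\mu>D|U|$, and \emph{small} otherwise. A \emph{forest} $\mathcal F$ is a set of $m\ge0$ large links forming disjoint trees, one rooted at each site of $U$. Its vertex set $U_{\mathcal F}$ has $|U|+m$ sites.

There are at most $\binom{|U|+2m}{m}\le(9|U|)^m$ plane forests with $m$ edges rooted at $U$. So in the Mecke formula,
\begin{equation}\label{eq:mass}
\text{forests with }m\text{ links have total mass at most }(9/D)^m .
\end{equation}
The small links at a given site, weighted by $|a|^s$ or $|a|^{2s}$, have mass at most $C(D|U|)^{2s/\mu}$. By~\eqref{eq:mass} there is almost surely a maximal forest, and no large link leaves its vertex set. Applying (R1) to this set gives, for $u\in U$,
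\begin{equation}\label{eq:exit}
1+Y_u\le\sum_{\mathcal F}\sum_{v\in U_{\mathcal F}}(1+|G_{uv}|^s)\Big(1+\sum_{\substack{(vv',a)\ \mathrm{small}\\v'\notin U_{\mathcal F}}}|a|^sY_{v'}^{(U_{\mathcal F})}\Big).
\end{equation}
Every link summed over here has an endpoint outside $U$.

Let $\gamma=(\gamma_0,\dots,\gamma_k)$ be distinct sites, joined by links of strengths $a_1,\dots,a_k$, with $k\le n$. Put $g_j=R^{(\gamma_0,\dots,\gamma_{j-1})}_{\gamma_j\gamma_j}$, so that $g_0\cdots g_k=\det R_{\gamma\gamma}$. Define
\[
P_\gamma=|a_1\cdots a_k\,g_0\cdots g_k|^s,\qquad\tilde P_\gamma=P_\gamma|g_k|^{-s/2},\qquad\Delta_\gamma=\max_{x\in\gamma}\Delta_x(R^{(\gamma)}).
\]
Let $\mathcal E_\gamma$ be the following operation: add the links $a_1,\dots,a_k$ along $\gamma$, integrate them against $\nu^{\otimes k}$, and average over the variables touching $\gamma$. If $m$ further links have been added anywhere, then for large $W$
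\begin{equation}\label{eq:path}
\mathcal E_\gamma(P_\gamma+\tilde P_\gamma)\le
\begin{cases}C^{k+1}&\text{always},\\C^{m+1}\lambda_1^k&\text{if }\Delta_\gamma\le3\delta/4.\end{cases}
\end{equation}

To see this for $k\ge1$, first replace $|g_0|^s$ by $C\Psi(g_0)$, using (R4). Then, for $j=0,\dots,k-1$ in turn, integrate over $a_{j+1}$ and the remaining variables touching $\gamma_j$. Lemma~\ref{lem:step}, with $K=R^{(\gamma_0,\dots,\gamma_j)}$, turns $\Psi(g_j)|a_{j+1}g_{j+1}|^s$ into $C\Psi(g_{j+1})$. The factor $C$ improves to $\lambda_1$ if $\Delta_\gamma\le3\delta/4$ and none of the $m$ links touches $\gamma_j$, because then $\Delta_{\gamma_j}(K)\le\delta$ by~\eqref{eq:rank}. What is left at the end is $C|g_k|^{s_+}$ or $C|g_k|^\alpha$, which has bounded mean. The case $k=0$ is (R3).

Next fix $s_1\in(s,1)$, and put $s'=s^2/s_1<s$. Let $\E_{uv}$ be the average over $V_u$ and $V_v$. For any sites $u,v$,
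\begin{equation}\label{eq:local}
\E_{uv}[\tilde P_\gamma|G_{uv}|^s]\le C\eta^{-s}\E_{uv}\tilde P_\gamma,\qquad
\E_{uv}[P_\gamma|G_{uv}|^s]\le C\eta^{-s'}\E_{uv}P_\gamma\quad\text{if }u\in\gamma .
\end{equation}

Indeed, shifting $V_u$ by $r$ multiplies a principal minor $\det R_{UU}$ by $(1+rR^{(U)}_{uu})/(1+rR_{uu})$. So $P_\gamma$, $\tilde P_\gamma$ and the Cauchy density vary by bounded factors on each cell of a grid of mesh $\eta/4$ in $(V_u,V_v)$. We may therefore replace $|G_{uv}|^s$ by its cell average $\bar G$. By (R3), $\bar G\le C\eta^{-s}$ and $\E_{uv}\bar G\le C$. This gives the first bound.

If $u\in\gamma$, then $\det R_{\gamma\gamma}$ has the form $c/(V_u-w)$ with $\Im w>0$. At $V_u=-i\kappa$, and for $v\ne u$, it is a fractional linear function of $V_v$. By (R4), its $L^{s_1}$ and $L^s$ norms under $\E_{uv}$ are comparable. H\"older's inequality with exponent $s_1/s$ gives the second bound.

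\begin{proposition}\label{prop:joint}
There is $C_1$, independent of $\eta$ and $n$, such that the following holds for small $\eta$ and $W\ge W_0(\eta,n)$. Let $\gamma$ have length $k\le n$. Add $m$ fixed links, and let $U\supset\gamma$ contain their endpoints, with $|U|\le k+m+1$. Then for all $u\in U$,
\[
\eta^{s'}\,\E\mathcal E_\gamma[P_\gamma(1+Y_{\gamma_k})]+\eta^s\,\E\mathcal E_\gamma[\tilde P_\gamma(1+Y_u)]\le C_1^{m+1}(k+1)^{C_1}\lambda_1^k(1+\chi).
\]
\end{proposition}
\begin{proof}
The two terms are treated in the same way. We split according to the value of $\Delta_\gamma$.

\emph{The part $\Delta_\gamma\le\delta/2$.} Use Eq.~\eqref{eq:exit} and the Mecke formula. In each resulting term, a forest with $m'$ links and at most one small link have been added. Every added link touches $U_{\mathcal F}$, so none of them affects $Y_{v'}^{(U_{\mathcal F})}$. This variable does not depend on $V_u$, $V_v$, or the variables touching $\gamma$.

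Enlarge the event $\{\Delta_\gamma\le\delta/2\}$ to the event that it holds for some values of $V_u,V_v$. By~\eqref{eq:rank}, $\Delta_\gamma\le3\delta/4$ on the enlarged event. Apply Eq.~\eqref{eq:local}, then Eq.~\eqref{eq:path}, then Lemma~\ref{lem:del}. By~\eqref{eq:mass}, the total contribution is at most
\[
\sum_{m'\ge0}(9/D)^{m'}\big(D(|U|+m')\big)^C\,C^{m+m'+1}\lambda_1^k(1+\chi).
\]
This has the required form if $D$ is a large constant.

\emph{The part $\Delta_\gamma>\delta/2$.} Proceed in the same way, with $U\cup\bigcup_{x\in\gamma}\Lambda_x$ in place of $U$, and with the first line of Eq.~\eqref{eq:path}. The enlarged event now implies $\Delta_\gamma>\delta/4$. Condition on the variables not touching $U_{\mathcal F}$. If $m+m'\le W^{d/2}$, then by~\eqref{eq:rank} the added links and the deletion of $\gamma$ change each $\Delta_x$ by $o(1)$, and Lemma~\ref{lem:typ} applies. So in all cases the conditional probability is at most $(n+1)\exp(m+m'-W^{d/2})$. After summing over $m'$, this part is at most
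\[
C^{m+1}C(n)W^C\exp(-W^{d/2})(1+\chi).
\]
For large $W$ this is less than $C^{m+1}\lambda_1^n(1+\chi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pp}}

The function $\mathcal N(\phi)=\|(1-i\eta G)\phi\|^s$ is continuous and subadditive. By the resolvent identity, $Y_0=\mathcal N(R\delta_0)$. Iterate the identity $R^{(U)}\delta_v=R^{(U)}_{vv}(\delta_v-R^{(U\cup v)}h_v)$, splitting each $h_v$ into links. With sums over self-avoiding paths of links from $0$, and with $\gamma^-=(\gamma_0,\dots,\gamma_{n-1})$, we get
\begin{equation}\label{eq:expand}
Y_0\le\sum_{k<n}\sum_{|\gamma|=k}P_\gamma(1+\eta^sY_{\gamma_k})+\sum_{|\gamma|=n}P_\gamma|g_n|^{-s}\,\mathcal N\big(R^{(\gamma^-)}\delta_{\gamma_n}\big).
\end{equation}
The Mecke formula turns a sum over paths into $\sum_\gamma\prod_jp(\gamma_j-\gamma_{j-1})\,\E\mathcal E_\gamma$, and these weights add up to at most one. By Eq.~\eqref{eq:path} and Proposition~\ref{prop:joint}, the first term of Eq.~\eqref{eq:expand} has expectation at most
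\begin{equation}\label{eq:first}
C^n+C\eta^{s-s'}(1+\chi).
\end{equation}

For the second term, take a maximal forest rooted at $\gamma$, with $D=18\max(C_1,1)$. Let $U$ be its vertex set. By (R1) and (R2),
\[
R^{(\gamma^-)}\delta_{\gamma_n}=\sum_{v\in U\setminus\gamma^-}R^{(\gamma^-)}_{v\gamma_n}\big(\delta_v-R^{(U)}h_v\big),\qquad|R^{(\gamma^-)}_{v\gamma_n}|^2\le|g_n|/\eta .
\]
Since $1-i\eta G=G(H-\zeta)$, we have for $v'\notin U$
\[
(1-i\eta G)R^{(U)}\delta_{v'}=G\delta_{v'}+\sum_{u\in U}\langle h_u,R^{(U)}\delta_{v'}\rangle G\delta_u .
\]
Only small links leave $U$. So the summand in the second term of Eq.~\eqref{eq:expand} is at most
\[
\eta^{-3s/2}\tilde P_\gamma\sum_{\mathcal F}\Big[\sum_{v\in U_{\mathcal F}}(1+Y_v)+\sum_{(vv',a)}|a|^s\Big(Y_{v'}+\sum_{(uu',a')}|a'|^sY_u\Big)\Big],
\]
where the links are small, $u,v\in U_{\mathcal F}$ and $u',v'\notin U_{\mathcal F}$. Apply the Mecke formula, treating separately the case in which the two small links coincide. This adds the forest and at most two further links, and the site at which $Y$ is evaluated lies on $\gamma$ or is an endpoint of an added link. Proposition~\ref{prop:joint} and~\eqref{eq:mass} then bound the expectation of the second term by
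\begin{equation}\label{eq:second}
C\eta^{-5s/2}n^C\lambda_1^n(1+\chi).
\end{equation}

Choose $\eta$ so that the coefficient of $1+\chi$ in Eq.~\eqref{eq:first} is at most $1/4$. Choose $n$ so that the same holds in Eq.~\eqref{eq:second}, and finally choose $W_0$. Since $\chi$ is finite, $\chi\le2C^n+1$ for all $E\in J$ and $\epsilon\le\eta$. For $\epsilon>\eta$ we have $\chi\le\eta^{-s}$. This proves Eq.~\eqref{eq:SW}.

By monotone convergence and Fubini's theorem, almost surely $\lim_{\epsilon\downarrow0}\|G(E+i\epsilon)\delta_0\|<\infty$ for almost every $E\in J$. The Simon--Wolff theorem~\cite{SW,AWbook} states that, under this condition, the spectral measure of $\delta_0$ is pure point in $J$ for almost every value of $V_0$. The same holds for every $\delta_x$, so $H$ is almost surely pure point in $J$. \qed

\end{document}
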